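\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Near-optimal reconstruction of data from Gaussian Toeplitz and circulant binary hashes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconstruction from Toeplitz and circulant binary hashes}
\institute{}
\maketitle

\begin{abstract}
We study how accurately a vector can be recovered from its $k$-bit hash $\sign(\cP\cD x)$, where $\cP$ is a Gaussian Toeplitz or partial circulant matrix and $\cD$ is a diagonal matrix of random signs. The data are the unit vectors in a fixed union of at most $e^{s}$ subspaces of dimension at most $s$. We prove that with high probability, for all pairs of such vectors at once, the fraction of differing bits is within $\tilde O(\sqrt{s\theta/k}+s/k)$ of $\theta/\pi$, where $\theta$ is the angle between the two vectors. The hash therefore determines every point up to error $\tilde O(s/k)$. A projected iteration reaches this accuracy in $O(\log\log k)$ steps and is stable under adversarial bit flips. For sparse vectors and for the whole sphere the random signs can be omitted, decoding takes near-linear time, and no hash of the form $\sign(Ax)$ does better by more than logarithmic factors. The published guarantees that we know of for sign measurements with these matrices decay no faster than $k^{-1/2}$. Our results assume no relation between $k$, $s$ and the ambient dimension.
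\end{abstract}

\section{Hashing mechanism}

The object of this paper is the structured hash of Choromanski \cite{cho} and Choromanska et al.\ \cite{icml} in its two principal cases, Toeplitz and circulant. The circulant version goes back to Yu et al.\ \cite{yu14}.

Data points lie in $\R^n$ and hashes have length $k$. The projection matrix is filled from a pool $g=(g_l)_{l\in\Z_t}$ of $t\ge\max(k,n)$ independent $\mathcal N(0,1)$ variables. Fix any set $\Omega\subseteq\Z_t$ of size $k$ and put
\begin{equation}
\cP=(g_{i-j})_{i\in\Omega,\ 1\le j\le n}.
\end{equation}
The choice $t=n+k-1$, $\Omega=\{1,\dots,k\}$ gives the $k\times n$ Gaussian Toeplitz matrix, where $k$ may be smaller or larger than $n$. The choice $t=n$ gives any $k$ prescribed rows of a Gaussian circulant matrix.

Let $\cD$ and $\mathcal R$ be diagonal matrices of uniform random signs, all independent of each other and of $g$. Let $\mathcal H$ be a normalized Hadamard matrix. We consider three linear maps:
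\[
\cA=\cP\cD\mathcal H\mathcal R\ \ (\textit{extended}),\qquad
\cA=\cP\cD\ \ (\textit{short}),\qquad
\cA=\cP\ \ (\textit{plain}).
\]
The first two are the pipelines of \cite{cho}. The factors to the right of $\cP$ are called the \textit{preprocessing}. The hash of $x$ is $h(x)=\phi(\cA x)$, where a nondecreasing function $\phi:\R\to[-1,1]$ acts on each coordinate. Unless stated otherwise, $\phi=\sign$ with $\sign(0)=1$. For unit vectors $p,r$ at angle $\theta_{p,r}$ we write
\begin{equation}
\tilde\theta_{p,r}=\frac1{2k}\|h(p)-h(r)\|_1 .
\end{equation}
For the sign function this is the fraction of differing bits, and its mean is $\theta_{p,r}/\pi$.

In \cite{cho} the hash is proposed as the input to an autoencoder, with the thesis that structure does not degrade it. An autoencoder has to reproduce its input, so this thesis raises a precise question. Can $x$ be recovered from a structured hash as accurately as from a hash with independent Gaussian rows? We show that, up to logarithmic factors, it can.

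\section{Theoretical results}

\subsection{Introduction}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We first recall why no sign hash can have error smaller than order $1/k$. The argument is standard; see \cite{jlbb}.

\begin{lemma}\label{lem:lower}
Let $A$ be any $k\times n$ matrix and let $V\subseteq\R^n$ be a subspace of dimension $d$, where $2\le d\le k$. There are unit vectors $p,r\in V$ with $\sign(Ap)=\sign(Ar)$ and $\theta_{p,r}\ge cd/k$.
\end{lemma}

\begin{proof}
The rows that do not vanish on $V$ cut its unit sphere into at most $2(ek/(d-1))^{d-1}$ open cells. These cells have full measure together, and the hash is constant on each. A set of angular diameter $\rho$ has normalized measure at most $(C\rho)^{d-1}$. Apply this to the largest cell.\qed
\end{proof}

For a matrix with independent Gaussian entries the picture is well understood. Jacques, Laska, Boufounos and Baraniuk \cite{jlbb} showed that the hash determines every $d$-sparse unit vector up to error $d/k$ times a logarithm, and they introduced the decoder called binary iterative hard thresholding. Friedlander et al.\ \cite{fjpy} obtained error decay of essentially $1/k$ for its normalized version. Matsumoto and Mazumdar \cite{mm1,mm2} obtained the near-optimal dependence on both $d$ and $k$, and robustness to bit flips. Small angles in general sets were treated by Oymak and Recht \cite{or}. All these arguments use the independence of the rows.

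For structured matrices, the bounds of \cite{cho,icml} and the later ones of \cite{yu15,oymak,ds} concern single pairs or finite sets. Dirksen, Jung and Rauhut \cite{djr} recover $d$-sparse vectors from randomly subsampled Gaussian circulant matrices with error about $(d/k)^{1/4}$, in a regime of small sparsity. Dirksen and Mendelson \cite{dm} add random thresholds and obtain about $(d/k)^{1/2}$. They also allow noise before quantization, which we do not. Dirksen, Mendelson and Stollenwerk \cite{dms} embed arbitrary sets using two circulant matrices and random thresholds, with error at best of order $k^{-1/2}$. The recent fast one-bit estimators of Korakitis and Nakos \cite{kn} have error of that order too. Faster decay is available for noise-shaping quantizers \cite{hs}, in which each bit depends on earlier measurements. We know of no earlier result that approaches Lemma~\ref{lem:lower} for Toeplitz or circulant sign hashes.

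\subsection{Models}

\begin{definition}
Let $s\ge1$. An \emph{$s$-model} is a union $\cX\neq\{0\}$ of at most $e^s$ linear subspaces of $\R^n$, each of dimension at most $s$. It is a \emph{coordinate model} if each of these subspaces is spanned by standard basis vectors.
\end{definition}

The whole space is a coordinate model with $s=n$. The $d$-sparse vectors form a coordinate model with $s=d\log(en/d)$. Vectors that are $d$-sparse in any dictionary of $M$ elements form a model with $s=d\log(eM/d)$. The range of a ReLU network with $d$ inputs and $L$ layers of width at most $w\ge2$, such as the decoder of an autoencoder, lies in a model with $s=O(dL\log w)$; see \cite{bora}.

All three theorems below are stated in the following setting.

\begin{quote}
\textbf{Setting.} $\cX$ is an $s$-model, fixed before $\cA$ is drawn. The map $\cA$ is extended or short. If $\cX$ is a coordinate model, $\cA$ may also be plain. The failure probability is $\eta\in(0,1/10]$, and $\ell=\log(t/\eta)$.
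\end{quote}

The notation $\tilde O$ in the abstract hides powers of $\ell$. Some restriction on the plain map is necessary, since without random signs a circulant hash can fail on a set of two points \cite{ds}.

\subsection{Uniform concentration and reconstruction}

Our main result says that, when tested on the model, the rows of $\cA$ behave like independent Gaussian vectors, even on events of very small probability. A \textit{half-line} may be open or closed and may point in either direction. We count $\emptyset$ and $\R$ as half-lines. Let $G$ be a standard Gaussian vector in $\R^n$.

\begin{theorem}\label{thm:main}
In the setting above, put $\delta=Cs\ell^{10}/k$. With probability at least $1-\eta$ the following holds for all unit vectors $x^1,x^2,x^3\in\cX$ and all half-lines $I_1,I_2,I_3$. If
\[
\hat q=\frac1k\,\#\{i:(\cA x^a)_i\in I_a\ \text{for } a=1,2,3\},
\]
\[
q=\PP\big(\langle G,x^a\rangle\in I_a\ \text{for } a=1,2,3\big),
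\]
then
\[
|\hat q-q|\le\sqrt{\delta q}+\delta .
\]
\end{theorem}

The factor $\sqrt q$ is what makes small angles visible. The next theorem draws this consequence. It also covers sigmoids, whose good behaviour was reported as an empirical finding in \cite{cho}.

\begin{theorem}\label{thm:hash}
On the event of Theorem~\ref{thm:main}, for all unit vectors $p,r\in\cX$ and all nondecreasing $\phi:\R\to[-1,1]$,
\[
|\tilde\theta_{p,r}-\bar\theta_{p,r}|\le\sqrt{2\delta\,\bar\theta_{p,r}}+2\delta,
\qquad
\bar\theta_{p,r}=\tfrac12\E\big|\phi(\langle G,p\rangle)-\phi(\langle G,r\rangle)\big| .
\]
For $\phi=\sign$ we have $\bar\theta_{p,r}=\theta_{p,r}/\pi$, and
\[
h(p)=h(r)\quad\Longrightarrow\quad\theta_{p,r}\le6\pi\delta=O(s\ell^{10}/k).
\]
\end{theorem}

\begin{proof}
For $\lambda\in(-1,1)$ the set $I_\lambda=\{u:\phi(u)>\lambda\}$ is a half-line. The event that exactly one of two numbers lies in $I_\lambda$ is a disjoint union of two events covered by Theorem~\ref{thm:main}. If its Gaussian probability is $q_\lambda$, its empirical frequency is therefore within $\sqrt{2\delta q_\lambda}+2\delta$ of $q_\lambda$. Average over uniform $\lambda$ and use the concavity of the square root. For the last claim, note that $\sqrt{2\delta\bar\theta}\le\bar\theta/2+\delta$.\qed
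\end{proof}

The information in the hash can also be extracted quickly. Let $\Pi_{\cX}(v)$ be any unit vector of $\cX$ closest to $v$. Given $y\in\{-1,1\}^k$ and any unit vector $x_0\in\cX$, iterate
\begin{equation}\label{eq:iter}
x_{j+1}=\Pi_{\cX}\Big(x_j+\frac{\sqrt{\pi/2}}{k}\,\cA^{T}\big(y-\sign(\cA x_j)\big)\Big).
\end{equation}
For $d$-sparse vectors, $\Pi_{\cX}$ keeps the $d$ largest coordinates and normalizes. In that case \eqref{eq:iter} is the normalized binary iterative hard thresholding studied in \cite{fjpy,mm1}.

\begin{theorem}\label{thm:decode}
In the setting above, the following holds with probability at least $1-\eta$. Let $x,x_0\in\cX$ be any unit vectors, let $\beta\in[0,1]$, and let $y\in\{-1,1\}^k$ differ from $\sign(\cA x)$ in at most $\beta k$ positions. Then for every $j\ge\log_2\log_2(4k)$,
\[
\|x_j-x\|_2\le C\Big(\frac{s\ell^{13}}{k}+\beta\sqrt{\log(e/\beta)}\Big),
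\]
where the second term is zero if $\beta=0$.
\end{theorem}

Both $x$ and the flipped bits may be chosen after seeing $\cA$. For the plain and short maps, one step costs $O(t\log t)$ arithmetic operations by the fast Fourier transform, plus one projection. For sparse vectors and for $\cX=\R^n$ the whole decoder thus takes $O(t\log t\log\log k)$ operations. In these two cases, Lemma~\ref{lem:lower} shows that its error for $\beta=0$ is optimal up to logarithmic factors. For other models the projection may be expensive. We have not optimized the powers of $\ell$. The proof uses translation invariance and does not cover all $\Psi$-regular matrices of \cite{cho}.

Let us explain the idea. The coordinates of $\cP x$ are samples of a stationary Gaussian sequence. If its spectral density is at most $K$ times its variance, they concentrate like $k/K$ independent samples. But $K$ can be of order $s$, and a union bound over the model then gives only $s^2/k$. We instead reveal the Fourier coefficients of $g$ in an order adapted to $x$, starting from the peaks of the spectrum of $x$. The frequencies that cause dependence of strength $K$ can be described with about $s/K$ bits, so the two losses multiply to about $s$. The coefficients not yet revealed act as noise that smooths the discontinuous test function. This smoothing allows a second chaining, over $x$, at each stage.

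We use a Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{cdp} and Maurey's covering argument, which Krahmer, Mendelson and Rauhut \cite{kmr} applied to circulant matrices. Passing from sparse vectors to general sets by random signs is in the spirit of Krahmer and Ward \cite{kw}. Our choice of frequencies resembles the outlier removal of Dunagan and Vempala \cite{dv}. The deduction of Theorem~\ref{thm:decode} follows the scheme of \cite{fjpy,mm1,mm2} and uses a spreading estimate of the kind proved in \cite{dms}. Theorems~\ref{thm:main} and~\ref{thm:decode} are proved in the Appendix.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume $s\le k$, since otherwise $\delta\ge1$. Put $m=t/\eta$, so that $\ell=\log m$ and $k,n,t\le m/10$.

Vectors in $\R^n$ are padded with zeros and indexed by $\Z_t$. For a real $t\times3$ matrix $z$ with rows $z_j$, let $\|z\|$ be its Frobenius norm and put
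\[
\hat z(\omega)=\sum_j z_je^{-2\pi\mathrm{i}j\omega/t},\qquad
\|z\|_*=\max_{\omega\in\Z_t}|\hat z(\omega)|,\qquad
(g*z)_i=\sum_jg_{i-j}z_j .
\]
Here $|\cdot|$ is the Euclidean norm. The same notation is used for vectors, so that $(\cP z)_i=(g*z)_i$. Sums over $i$ always run over $\Omega$. The row vector $(g*z)_i$ has covariance $z^Tz$ for every $i$.

A \textit{band} is a set $E\subseteq\Z_t$ with $E=-E$. Let $z_E$ be the real matrix with Fourier transform $\hat z\mathbf 1_E$. The map $g\mapsto g_E$ is an orthogonal projection, so $g_E$ and $g_{E^c}$ are independent. Also $g*z_E=g_E*z$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|z_E\|\le\sqrt{|E|/t}\,\|z\|_*,\qquad \|g*z\|\le\|z\|_*\|g\| .
\end{equation}
By the second inequality and duality, for all $\alpha_i\in\R^3$,
\begin{equation}\label{eq:var}
\Var\sum_i(g*z)_i\alpha_i\le\|z\|_*^2\sum_i|\alpha_i|^2 .
\end{equation}

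Let $\cY$ be the image of $\cX$ under the preprocessing. Let $\cY_6$ be the set of sums of six elements of $\cY$, and let $\cZ$ be the set of $t\times3$ matrices with columns in $\cY_6$. The next lemma is the only place where the preprocessing is used.

\begin{lemma}\label{lem:cover}
For a suitable $D=Cs\ell^3\ge1$, the following holds with probability at least $1-\eta/10$ over the preprocessing. Every $z\in\cZ$ satisfies $\|z\|_*\le\sqrt D\,\|z\|$. Moreover, for every $R>0$ the set $\{z\in\cZ:\|z\|\le1\}$ can be partitioned into at most $\exp(D/R^2)$ parts of $\|\cdot\|_*$-diameter at most $R$.
\end{lemma}

\begin{proof}
We first show that every $z\in\cY_6$ with $\|z\|\le1$ has a decomposition
\begin{equation}\label{eq:split}
z=z'+z'',\qquad\|z'\|_1\le C\sqrt{s\ell},\qquad\|z''\|_*\le C\sqrt\ell .
\end{equation}
In the plain case $z$ has at most $6s$ nonzero entries, and we take $z'=z$. The extended case reduces to the short one by conditioning on $\mathcal R$, since $\mathcal H\mathcal R\cX$ is an $s$-model.

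In the short case let $\xi$ be the diagonal of $\cD$, fix a unit vector $v$, and write $\circ$ for the entrywise product. By Hoeffding's inequality and a union bound over frequencies, the convex set
\[
\mathcal C=\{a\in\R^n:\|a\circ v\|_*\le C\sqrt\ell\}
\]
contains $\xi$ with probability at least $1/2$. Talagrand's inequality \cite{tal} states that
\[
\PP(\xi\in\mathcal C)\,\PP(\dist(\xi,\mathcal C)>u)\le e^{-u^2/16}
\]
for convex $\mathcal C$. If $a\in\mathcal C$ and $\|\xi-a\|\le u$, then $\cD v=(\xi-a)\circ v+a\circ v$, and the first term has $\ell_1$-norm at most $u$. Take $u=C\sqrt{s\ell}$ and apply this to $1/2$-nets of the unit spheres of all sums of six subspaces of the model. These nets have at most $(5e)^{6s}$ points in total, so the failure probability is at most $\eta/10$. Each unit ball lies in twice the convex hull of its net, and \eqref{eq:split} follows.

Since $\|\cdot\|_*\le\|\cdot\|_1$, we get $\|z\|_*\le C\sqrt{s\ell}\,\|z\|$ on $\cY_6$, and hence on $\cZ$. For the partition it suffices to treat each column separately. There are three ranges of $R$, with large constants $C'$ and $C''$.

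If $R\ge C''\sqrt{s\ell}$, a single part suffices.

If $C'\sqrt\ell\le R<C''\sqrt{s\ell}$, then $\|z''\|_*\le R/8$ and we only need to approximate $z'$. Write $z'$ as the mean of a random vector with values in $\{0,\pm C\sqrt{s\ell}\,e_1,\dots,\pm C\sqrt{s\ell}\,e_t\}$. By Hoeffding's inequality at each frequency, the average of $\nu$ independent copies is with positive probability within $\|\cdot\|_*$-distance $C\sqrt{s\ell^2/\nu}$ of $z'$. This is at most $R/8$ for some $\nu=O(s\ell^2/R^2)$. There are at most $(2t+1)^\nu\le\exp(Cs\ell^3/R^2)$ such averages.

If $R<C'\sqrt\ell$, use a Euclidean $cR/\sqrt{s\ell}$-net in each sum of six subspaces. The logarithm of the total number of points is at most $Cs(\ell+1/R)\le Cs\ell^2/R^2$.\qed
\end{proof}

From now on we fix a preprocessing for which Lemma~\ref{lem:cover} holds. We need two concentration inequalities. The first requires no regularity of the test function.

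\begin{lemma}\label{lem:bern}
Let $\xi_i$, $i\in\Omega$, be jointly Gaussian vectors with arbitrary means. Suppose that $K\ge1$ and that for all vectors $\alpha_i$,
\begin{equation}\label{eq:dep}
\Var\sum_i\langle\alpha_i,\xi_i\rangle\le K\sum_i\Var\langle\alpha_i,\xi_i\rangle .
\end{equation}
Let $H$ be measurable with $|H|\le1$, and put $Q=\sum_iH(\xi_i)$ and $v=\sum_i\E|H(\xi_i)|$. For every $\sigma$-field $\mathcal G$ and every $u>0$, with probability at least $1-2e^{-u}$,
\[
|\E[Q\mid\mathcal G]-\E Q|\le2\sqrt{Kuv}+2Ku .
\]
\end{lemma}

\begin{proof}
Theorem 1(i) of \cite{cdp} states that under \eqref{eq:dep}, all nonnegative measurable $f_i$ satisfy
\[
\E\prod_if_i(\xi_i)\le\prod_i\big(\E f_i(\xi_i)^K\big)^{1/K}.
\]
It is stated there for centered vectors, and the means can be absorbed in the $f_i$. Take $f_i=e^{\lambda H/K}$ with $|\lambda|\le1$, and use $e^a\le1+a+a^2$ for $|a|\le1$. This gives
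\[
\E e^{\lambda(Q-\E Q)/K}\le e^{\lambda^2v/K}.
\]
By Jensen's inequality the same bound holds with $\E[Q\mid\mathcal G]$ in place of $Q$. Apply Markov's inequality with $\lambda=\pm\min(1,\sqrt{Ku/v})$.\qed
\end{proof}

Fix an absolute constant $C_0\ge1$ such that every centered Gaussian vector $Y$ in $\R^3$ with $\E|Y|^2\le\sigma^2$ satisfies
\begin{equation}\label{eq:tail}
\E\big(|Y|-C_0\sigma\sqrt\ell\big)_+^2\le\sigma^2/m .
\end{equation}

\begin{lemma}\label{lem:spread}
Let $w$ be a fixed vector or $t\times3$ matrix with $\|w\|\le\sigma$ and $\|w\|_*\le R$. With probability at least $1-e^{-u}$,
\[
\Big(\sum_i\big(|(g*w)_i|-C_0\sigma\sqrt\ell\big)_+^2\Big)^{1/2}\le\sigma+R\sqrt{2u}.
\]
\end{lemma}

\begin{proof}
The left side is an $R$-Lipschitz function of $g$ by \eqref{eq:parseval}. Its mean is at most $\sigma$ by \eqref{eq:tail}. Apply Gaussian concentration.\qed
\end{proof}

We now choose the order in which $g$ is revealed. Let $T_0$ be the set of $t\times3$ matrices whose columns are unit vectors of $\cY$. Put $\varepsilon=m^{-2}$. For $x\in T_0$ and a band $E$ define
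\[
S(x,E)=x_{E^c}^Tx_{E^c}+\varepsilon^2I .
\]
This is the conditional covariance of $(g*x)_i$ given $g_E$, with a little noise added. Its eigenvalues lie in $[\varepsilon^2,4]$, and it decreases in the semidefinite order as $E$ grows.

Let $\bar S(x,E)$ be obtained by rounding the entries of $S(x,E)$ to multiples of $m^{-10}$. The rounded matrix takes at most $m^C$ values, and $\|S^{-1/2}\bar SS^{-1/2}-I\|\le3m^{-6}$. Consequently
\begin{equation}\label{eq:round}
\tfrac12S\preceq\bar S\preceq2S,\qquad d_{TV}\big(\mathcal N(0,S),\mathcal N(0,\bar S)\big)\le1/k,
\end{equation}
where the second bound follows from Pinsker's inequality.

The matrix $S(x,E)$ can be very small, and $x$ must then be known very precisely. The next lemma shows that this precision is cheap when $E$ is narrow.

\begin{lemma}\label{lem:local}
Let $\mu,R>0$, let $E$ be a band with $|E|\le\mu t$, and fix a value $\bar S$. The set $\{x\in T_0:\bar S(x,E)=\bar S\}$ can be partitioned into at most
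\[
\exp\big(CD(\mu\ell+R^{-2})\big)
\]
parts, within each of which $\|(x-x')\bar S^{-1/2}\|_*\le R$.
\end{lemma}

\begin{proof}
Every $x$ in the set satisfies
\begin{equation}\label{eq:six}
\|x_{E^c}\bar S^{-1/2}\|^2\le\tr\big(\bar S^{-1}S(x,E)\big)\le6 .
\end{equation}
A difference $z=(x-x')\bar S^{-1/2}$ belongs to $\cZ$. By \eqref{eq:parseval} and \eqref{eq:six},
\begin{equation}\label{eq:contract}
\|z\|\le\sqrt\mu\,\|z\|_*+5 .
\end{equation}
Measure all diameters after multiplication by $\bar S^{-1/2}$. The Frobenius diameter is initially at most $5m^2$.

Take a part of Frobenius diameter at most $\rho$, subtract one of its elements, and apply Lemma~\ref{lem:cover}. This splits it into at most $\exp(4D\mu)$ parts of $\|\cdot\|_*$-diameter at most $\rho/(2\sqrt\mu)$. By \eqref{eq:contract}, these have Frobenius diameter at most $\rho/2+5$. After $O(\ell)$ repetitions all Frobenius diameters are at most $11$. One more application of Lemma~\ref{lem:cover} finishes the proof.\qed
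\end{proof}

Put $J=\lceil\log_2D\rceil=O(\ell)$ and $K_j=2^{J-j}$ for $0\le j\le J+1$. Then $K_0\ge D$, and $K_j\le2D$ for all $j$.

\begin{lemma}\label{lem:bands}
There is an absolute constant $C_1\ge1$ such that one can assign to every $x\in T_0$ bands
\[
\emptyset=E_0(x)\subseteq E_1(x)\subseteq\dots\subseteq E_{J+1}(x)=\Z_t,
\]
not depending on $g$, with the following properties.
\begin{enumerate}
\item[(a)] $\|x_{E_j^c}\,S(x,E_j)^{-1/2}\|_*^2\le16K_j$, where $E_j=E_j(x)$.
\item[(b)] $|E_j(x)|\le\mu_jt$, where $\mu_j=C_1\ell/K_j$.
\item[(c)] As $x$ ranges over $T_0$, the sequence $(E_0(x),\dots,E_j(x))$ takes at most $\exp(CD\ell^3/K_j)$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, property (a) follows from Lemma~\ref{lem:cover} and $\|xS(x,\emptyset)^{-1/2}\|^2\le3$.

Let $1\le j\le J$. Starting from $E=E_{j-1}(x)$, we perform the following \textit{round} repeatedly. Put $\bar S=\bar S(x,E)$. Take the partition of Lemma~\ref{lem:local} with $\mu=\mu_j$ and $R=\sqrt{K_j}$. This partition, and a representative of each part, are fixed in advance for every $(j,E,\bar S)$. Let $y$ represent the part that contains $x$, and put
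\[
E'=E\cup\{\omega\notin E:|\hat y(\omega)\bar S^{-1/2}|^2>K_j\}.
\]
This is a band. By \eqref{eq:six} for $y$ and Parseval's identity, $|E'\setminus E|\le6t/K_j$. Outside $E'$ we have $|\hat x(\omega)\bar S^{-1/2}|\le2\sqrt{K_j}$.

If $S(x,E')\succeq\frac12S(x,E)$, we stop and set $E_j(x)=E'$. Then $S(x,E')\succeq\frac14\bar S$, which gives (a). Otherwise we replace $E$ by $E'$ and perform another round.

The determinant of $S(x,E)$ never increases and lies in $[\varepsilon^6,64]$. Every round that does not stop at least halves it. Hence there are $O(\ell)$ rounds in total, over all $j$. Every round up to the construction of $E_j$ adds at most $6t/K_j$ frequencies. This proves (b), and by induction it justifies the choice $\mu=\mu_j$ above.

Given the earlier rounds, the outcome of a round is determined by $\bar S$, by the part containing $x$, and by whether we stop. Up to the construction of $E_j$ this leaves at most
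\[
2m^C\exp\big(CD(\mu_j\ell+1/K_j)\big)\le\exp(CD\ell^2/K_j)
\]
possibilities per round, and (c) follows. For $j=J+1$, properties (a) and (b) are trivial, and (c) follows from the case $j=J$.\qed
\end{proof}

Let $f:\R^3\to[0,1]$ be measurable, and let $\zeta$ be a standard Gaussian vector in $\R^3$ independent of $g$. For $x\in T_0$ define the martingale
\[
F_j(x)=\sum_i\E\big[f((g*x)_i+\varepsilon\zeta)\,\big|\,g_{E_j(x)}\big],\qquad0\le j\le J+1 .
\]
Its first term is deterministic. Its last term is the slightly smoothed empirical sum. The following lemma is the core of the proof.

\begin{lemma}\label{lem:step}
Fix $f$ and a nonempty set $T\subseteq T_0$. Define the random variable
\[
\Lambda=2+\sup\{F_j(x):x\in T,\ 0\le j\le J+1\}.
\]
Outside an event of probability $m^{-20}$, if $\|g\|\le m$, then for all $x\in T$ and $0\le j\le J$,
\[
|F_{j+1}(x)-F_j(x)|\le C\ell\big(\sqrt{\Lambda D\ell^3}+D\ell^3\big).
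\]
\end{lemma}

\begin{proof}
Fix $j$ and put $K=K_j$ and $\mu=\mu_{j+1}$. Thus $K\ge1$ and $\mu K=2C_1\ell$. Divide $T$ into \textit{cells} according to the values of
\[
E=E_j(x),\qquad E'=E_{j+1}(x),\qquad\bar S=\bar S(x,E').
\]
There are at most $\exp(CD\ell^3/K)$ cells. Within a cell write $\E_1=\E[\,\cdot\mid g]$ and $\E_0=\E[\,\cdot\mid g_E]$. Let $\Var_0$ be the variance conditional on $g_E$.

\smallskip\noindent\textit{Step 1: normalization.}
Let $Z$ and $Z_i$, $i\in\Omega$, be independent $\mathcal N(0,I/2)$ row vectors in $\R^3$, independent of $g$. For $x$ in the cell put
\[
\chi(a)=\E f\big((a+Z)\bar S^{1/2}\big),\qquad
U_i(x)=(g*x_{E'})_i\bar S^{-1/2}+Z_i,
\]
\[
\Phi(x)=\sum_i\chi(U_i(x)).
\]
Then $\E_1\Phi(x)$ is $F_{j+1}(x)$ with the smoothing covariance $S(x,E')$ replaced by $\bar S$. By \eqref{eq:round} and the martingale property,
\[
|\E_1\Phi(x)-F_{j+1}(x)|\le1,\qquad|\E_0\Phi(x)-F_j(x)|\le1 .
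\]
It therefore suffices to bound $M(x)=(\E_1-\E_0)\Phi(x)$. We also get
\begin{equation}\label{eq:mass}
\E_\iota\sum_i\big(\chi(U_i(x))+1/k\big)\le\Lambda\qquad(\iota=0,1).
\end{equation}

Put $\Sigma=\bar S^{-1/2}x_{E'\setminus E}^Tx_{E'\setminus E}\bar S^{-1/2}$. Given $g_E$, the covariance of $U_i(x)$ is $\Sigma+I/2$. Since $S(x,E)=x_{E'\setminus E}^Tx_{E'\setminus E}+S(x,E')$, we have
\[
\bar S^{-1/2}S(x,E)\bar S^{-1/2}\preceq\Sigma+2I .
\]
Apply \eqref{eq:var} to $x_{E'\setminus E}S(x,E)^{-1/2}$ and use Lemma~\ref{lem:bands}(a). This gives
\begin{equation}\label{eq:depU}
\Var_0\sum_iU_i(x)\alpha_i\le CK\sum_i\alpha_i^T(\Sigma+I)\alpha_i .
\end{equation}

The function $\chi$ is smooth, with $\nabla\chi(a)=2\E[Zf((a+Z)\bar S^{1/2})]$. The Cauchy--Schwarz inequality gives $|\nabla\chi|\le C\sqrt\chi$. Splitting the expectation at $|Z|=C\sqrt\ell$ gives $|\nabla\chi|\le C\sqrt\ell\,(\chi+1/k)$. Thus
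\begin{equation}\label{eq:lip}
\sqrt\chi\ \text{ is $C$-Lipschitz},\qquad\log(\chi+1/k)\ \text{ is $C\sqrt\ell$-Lipschitz}.
\end{equation}

\smallskip\noindent\textit{Step 2: one increment.}
Put $R_0=(3C_0\ell\sqrt\mu)^{-1}$, so that $R_0^{-2}$ is a constant multiple of $\ell^3/K$. Let $0<R\le R_0$ and $u=C_2D/R^2$. The absolute constant $C_2$ is chosen in Step 3, and the constants in our deviation bounds may depend on it. Suppose that $x,x'$ lie in one cell and $\|(x'-x)\bar S^{-1/2}\|_*\le R$. We claim that with probability at least $1-8e^{-u}$,
\begin{equation}\label{eq:link}
|M(x')-M(x)|\le C\big(\sqrt{\Lambda D\ell^3}+D\big).
\end{equation}

Put
\[
w=(x'-x)_{E'}\bar S^{-1/2},\qquad\sigma=R\sqrt\mu,\qquad b=3C_0\sigma\sqrt\ell .
\]
Then $\|w\|_*\le R$, $\|w\|\le\sigma$ and $\sigma\le b\le\ell^{-1/2}$. Take further independent vectors $Z_i'\sim\mathcal N(0,\sigma^2I)$, write $U_i=U_i(x)$, and define
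\[
V_i=(g*w)_i+Z_i',\qquad Q(x,x')=\sum_i\big(\chi(U_i+V_i)-\chi(U_i)\big).
\]
Define $Q(x',x')$ in the same way, with the same $R$ and $Z_i'$. Since $U_i+V_i=U_i(x')+Z_i'$,
\[
\Phi(x')-\Phi(x)=Q(x,x')-Q(x',x').
\]
Our assumptions allow $x=x'$. So it suffices to bound $|(\E_1-\E_0)Q(x,x')|$ by the right side of \eqref{eq:link}, with probability at least $1-4e^{-u}$.

Let $v^\flat$ denote the projection of $v\in\R^3$ onto the ball of radius $b$ about the origin. Split $Q(x,x')=Q_1+Q_2$, where
\[
Q_1=\sum_i\big(\chi(U_i+V_i^\flat)-\chi(U_i)\big),\qquad
Q_2=\sum_i\big(\chi(U_i+V_i)-\chi(U_i+V_i^\flat)\big).
\]

Consider $Q_1$ first. By \eqref{eq:lip} and $b\sqrt\ell\le1$, there is $\kappa=Cb\sqrt\ell$ for which the function $H(a,v)=\kappa^{-1}(\chi(a+v^\flat)-\chi(a))$ satisfies
\[
|H(a,v)|\le\min(1,\chi(a)+1/k).
\]
We check \eqref{eq:dep} for $\xi_i=(U_i,V_i)$, conditionally on $g_E$. From \eqref{eq:depU}, \eqref{eq:var} and $R^2=\sigma^2/\mu\le K\sigma^2$,
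\[
\Var_0\sum_i(U_i\alpha_i+V_i\alpha_i')\le CK\sum_i\big(\alpha_i^T(\Sigma+I)\alpha_i+\sigma^2|\alpha_i'|^2\big).
\]
For a single $i$, apply $\Var(X+Y)\ge\frac13\Var X-\frac12\Var Y$ to the contributions of $g_{E^c}$, and add the variances coming from $Z_i$ and $Z_i'$. As $\|w\|\le\sigma$, we get
\[
\Var_0(U_i\alpha+V_i\alpha')\ge\tfrac13\alpha^T\Sigma\alpha+\tfrac12|\alpha|^2+\tfrac12\sigma^2|\alpha'|^2 .
\]
Thus \eqref{eq:dep} holds with $CK$ in place of $K$.

Apply Lemma~\ref{lem:bern} conditionally on $g_E$, with $\mathcal G$ generated by $g$. Its parameter $v$ is determined by $g_E$ and is at most $\Lambda$ by \eqref{eq:mass}. With probability at least $1-2e^{-u}$,
\[
|(\E_1-\E_0)Q_1|\le C\kappa\big(\sqrt{Ku\Lambda}+Ku\big).
\]
The term $Ku$ is too large for our purpose. However, \eqref{eq:mass} also gives the deterministic bound $|(\E_1-\E_0)Q_1|\le2\kappa\Lambda$, and $\min(\Lambda,Ku)\le\sqrt{Ku\Lambda}$. Hence
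\begin{equation}\label{eq:Q1}
|(\E_1-\E_0)Q_1|\le C\kappa\sqrt{Ku\Lambda}\le C\sqrt{\Lambda D\ell^3},
\end{equation}
because $\kappa^2Ku=C\ell^2(\mu K)(R^2u)=CD\ell^3$.

Now consider $Q_2$, and put $r_i=(|V_i|-b)_+$. The two parts of \eqref{eq:lip} give
\begin{equation}\label{eq:Q2}
|Q_2|\le C\sum_i\Big(r_i\sqrt{\chi(U_i)+1/k}+r_i^2\Big).
\end{equation}
Given $g$, the vector $V_i$ has mean $(g*w)_i$. Given $g_E$, it has mean $(g*w_E)_i$. In both cases the rest is a centered Gaussian vector of total variance at most $4\sigma^2$, and
\[
r_i\le\big(|\E_\iota V_i|-C_0\sigma\sqrt\ell\big)_++\big(|V_i-\E_\iota V_i|-2C_0\sigma\sqrt\ell\big)_+ .
\]
Apply Lemma~\ref{lem:spread} to $w$ and $w_E$ for the first term, and \eqref{eq:tail} for the second. With probability at least $1-2e^{-u}$,
\[
\E_\iota\sum_ir_i^2\le2\big(\sigma+R\sqrt{2u}\big)^2+8\sigma^2\le CD\qquad(\iota=0,1).
\]
By \eqref{eq:Q2}, \eqref{eq:mass} and the Cauchy--Schwarz inequality, $\E_\iota|Q_2|\le C(\sqrt{\Lambda D}+D)$ for $\iota=0,1$. Together with \eqref{eq:Q1}, this proves \eqref{eq:link}.

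\smallskip\noindent\textit{Step 3: chaining.}
Put $R_\nu=2^{-\nu}R_0$, and let $N=O(\ell)$ be the first index with $R_N\le m^{-2}$. For $0\le\nu\le N$, partition every cell by Lemma~\ref{lem:local}, applied to the band $E'$ with radius $R_\nu/2$. Choose a representative in each nonempty part, and let $\pi_\nu x$ represent the part containing $x$. Then $\pi_\nu x$ lies in the cell of $x$, and
\[
\|(\pi_{\nu+1}x-\pi_\nu x)\bar S^{-1/2}\|_*\le R_\nu .
\]
Since $R_\nu^{-2}\ge c\ell^3/K$, the number of parts at level $\nu$, summed over all cells, is at most $\exp(CD/R_\nu^2)$. The number of pairs $(\pi_\nu x,\pi_{\nu+1}x)$ obeys a bound of the same form. These counts do not involve $C_2$.

Apply \eqref{eq:link} to all such pairs, with $R=R_\nu$. For the points $\pi_0x$, apply Lemma~\ref{lem:bern} conditionally on $g_E$, with $\xi_i=U_i(\pi_0x)$, $H=\chi$ and $u=C_2D/R_0^2$. Its hypothesis holds by \eqref{eq:depU}, and $Ku=CD\ell^3$. So with probability at least $1-2e^{-u}$,
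\[
|M(\pi_0x)|\le C\big(\sqrt{\Lambda D\ell^3}+D\ell^3\big).
\]
We have $D/R_\nu^2\ge c\ell^3$. For large $C_2$, the probability that any of these estimates fails, for any $\nu$ or $j$, is therefore at most $m^{-20}$.

Finally, $\chi$ is $C$-Lipschitz. By \eqref{eq:parseval},
\[
|\Phi(x)-\Phi(\pi_Nx)|\le C\sqrt k\,m^{-2}\|g\| .
\]
If $\|g\|\le m$, then $\E_0\|g\|\le\|g\|+\sqrt t\le2m$, and so $|M(x)-M(\pi_Nx)|\le C$. Summing the $O(\ell)$ terms of the chain proves the lemma.\qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. By Markov's inequality, $\|g\|\le m$ with probability at least $1-\eta/10$. Assume this, and put $\Delta=D\ell^7=Cs\ell^{10}$.

For each integer $a\in[0,k]$, apply Lemma~\ref{lem:step} to the set $T=\{x\in T_0:a\le F_0(x)<a+1\}$, if it is nonempty. Summing over $j$ gives
\[
|F_j(x)-F_0(x)|\le C\big(\sqrt{\Lambda\Delta}+\Delta\big)
\]
for all $x\in T$ and all $j$. In particular $\Lambda\le a+3+C(\sqrt{\Lambda\Delta}+\Delta)$. As $\Lambda$ is finite, it follows that $\Lambda\le C(a+\Delta)$. So for each fixed $f$, outside an event of probability $m^{-19}$,
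\begin{equation}\label{eq:smooth}
|F_{J+1}(x)-F_0(x)|\le C\big(\sqrt{F_0(x)\Delta}+\Delta\big)\qquad\text{for all }x\in T_0 .
\end{equation}

It remains to remove the smoothing. Let
\[
\Gamma=\{\pm\infty\}\cup\{\nu/m:\nu\in\Z,\ |\nu|\le m^2\}.
\]
There are at most $m^8$ orthants $\prod_{a=1}^3(\tau_a,\infty)$ with all $\tau_a\in\Gamma$. Outside an event of probability $m^{-11}$, inequality \eqref{eq:smooth} holds for the indicators of all of them.

Take any $x^a$ and $I_a$ as in the theorem. Replacing $x^a$ by $-x^a$ where necessary, we may assume that $I_a$ points upward and has endpoint $\tau_a\in[-\infty,\infty]$. Let $x\in T_0$ have the preprocessed vectors $x^a$ as its columns. Let $\tau_a^-$ be the largest element of $\Gamma$ not exceeding $\tau_a-1/m$, and let $\tau_a^+$ be the smallest element not below $\tau_a+1/m$. Let $f^+$ and $f^-$ be the indicators of the orthants with corners $\tau^-$ and $\tau^+$, respectively. Since $\PP(|\varepsilon\zeta|\ge1/m)\le3/m^2$, for every $v\in\R^3$,
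\[
\E f^-(v+\varepsilon\zeta)-3/m^2\le\mathbf 1_{I_1\times I_2\times I_3}(v)\le\E f^+(v+\varepsilon\zeta)+3/m^2 .
\]
Writing $F_j^\pm$ for the martingales of $f^\pm$, we obtain
\[
F^-_{J+1}(x)-1\le k\hat q\le F^+_{J+1}(x)+1,\qquad
F^-_0(x)-1\le kq\le F^+_0(x)+1 .
\]
Each coordinate of $(g*x)_i+\varepsilon\zeta$ is a centered normal variable with variance in $[1,2]$. It falls between $\tau_a^-$ and $\tau_a^+$ with probability at most $C/m$. Hence $F_0^+(x)-F_0^-(x)\le C$, and \eqref{eq:smooth} gives
\[
|k\hat q-kq|\le C\big(\sqrt{kq\Delta}+\Delta\big).
\]
This is the assertion of the theorem. The total failure probability is at most $\eta/10+\eta/10+m^{-11}\le\eta/2$.\qed

\subsection{Proof of Theorem \ref{thm:decode}}

We may assume $2s\le k$, since otherwise the bound exceeds $2$. Apply the preceding subsection to the $2s$-model $\cX+\cX$. It contains $\cX$, and it is a coordinate model if $\cX$ is. The symbols $\cY$, $D$ and $\delta$ now refer to this larger model. We work on the event constructed above, which has probability at least $1-\eta/2$.

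The decoder involves an unbounded test function, so we first control large coordinates.

\begin{lemma}\label{lem:clip}
For some $L=C\ell^{3/2}$, outside a further event of probability $\eta/2$, every unit vector $w\in\cX+\cX$ satisfies
\[
\sum_i\big(|(\cA w)_i|-L\big)_+^2\le C\delta k .
\]
\end{lemma}

\begin{proof}
Put $R_\nu=2^{1-\nu}\sqrt D$, and let $N=O(\ell)$ be the first index with $R_N\le1/m$. By Lemma~\ref{lem:cover}, partition the unit vectors of $\cY$ into at most $\exp(D/R_\nu^2)$ parts of $\|\cdot\|_*$-diameter at most $R_\nu$. Let $z$ be the preprocessed vector $w$. Let $z^{(\nu)}$ be a fixed representative of its part at level $\nu$, and put $z^{(-1)}=0$.

The difference $z^{(\nu)}-z^{(\nu-1)}$ has Euclidean norm at most $2$ and $\|\cdot\|_*$-norm at most $3R_\nu$. It takes at most $\exp(2D/R_\nu^2)$ values. Apply Lemma~\ref{lem:spread} to each value, with $u=C\ell D/R_\nu^2$. With probability at least $1-\eta/2$, every vector $\cP(z^{(\nu)}-z^{(\nu-1)})$ is within Euclidean distance $C\sqrt{D\ell}$ of the cube $[-2C_0\sqrt\ell,2C_0\sqrt\ell]^k$. The remainder satisfies $\|\cP(z-z^{(N)})\|\le R_N\|g\|\le1$.

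Summing over $\nu$, the squared distance from $\cA w=\cP z$ to $[-L,L]^k$ is at most $CD\ell^3\le C\delta k$.\qed
\end{proof}

Let $x,x'\in\cX$ and $w\in\cX+\cX$ be unit vectors, and put $\gamma=\|x-x'\|$. We claim that
\begin{equation}\label{eq:raic}
\Big|\frac{\sqrt{\pi/2}}k\big\langle\cA w,h(x)-h(x')\big\rangle-\langle w,x-x'\rangle\Big|\le CL\big(\sqrt{\delta\gamma}+\delta\big).
\end{equation}
Since $\E[\langle G,w\rangle\sign\langle G,x\rangle]=\sqrt{2/\pi}\,\langle w,x\rangle$, the left side compares an average over the rows of $\cA$ with the corresponding Gaussian expectation. Let
\[
W=\{a\in\R^n:\langle a,x\rangle\ge0>\langle a,x'\rangle\}.
\]
By symmetry between $x$ and $x'$, it suffices to make this comparison for the function $a\mapsto\langle a,w\rangle\mathbf 1_W(a)$. The Gaussian measure of $W$ is $\theta_{x,x'}/(2\pi)\le\gamma$. By Theorem~\ref{thm:main}, at most $2(\gamma+\delta)k$ rows lie in $W$.

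Truncate $\langle a,w\rangle$ to the interval $[-L,L]$. This changes the Gaussian expectation by at most $1/k$. By Lemma~\ref{lem:clip} and the Cauchy--Schwarz inequality, it changes the average over rows by at most $C\sqrt{\delta(\gamma+\delta)}$. The truncated function equals
\[
\int_0^L\mathbf 1_W(a)\big(\mathbf 1_{\{\langle a,w\rangle>u\}}-\mathbf 1_{\{\langle a,w\rangle<-u\}}\big)\,du .
\]
Both events in the integrand are covered by Theorem~\ref{thm:main} and have Gaussian measure at most $\gamma$. Integrating the bound of that theorem proves \eqref{eq:raic}.

Next we bound the effect of the flipped bits. By Theorem~\ref{thm:main}, the fraction of indices with $|(\cA w)_i|>u$ is at most $3e^{-u^2/2}+3\delta$. Put $\beta'=\beta\sqrt{\log(e/\beta)}$. Truncating at $L$ as before,
\begin{align}
\frac1k\big|\langle\cA w,y-h(x)\rangle\big|
&\le2\int_0^L\min\big(\beta,3e^{-u^2/2}+3\delta\big)\,du+C\sqrt{\beta\delta}\notag\\
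&\le C(\beta'+L\delta).\label{eq:noise}
\end{align}

Let $v$ be the argument of $\Pi_{\cX}$ in \eqref{eq:iter}, and put $\gamma_j=\|x_j-x\|$. From $\|x_{j+1}-v\|\le\|x-v\|$ we get
\[
\gamma_{j+1}^2\le2\langle v-x,x_{j+1}-x\rangle .
\]
If $\gamma_{j+1}>0$, apply \eqref{eq:raic} and \eqref{eq:noise} with $x'=x_j$ and $w=(x_{j+1}-x)/\gamma_{j+1}$. This yields
\[
\gamma_{j+1}\le\sqrt{\rho\gamma_j}+\rho,\qquad\rho=C(L^2\delta+\beta').
\]
We have $\rho\ge1/k$ and $\gamma_0\le2$. By induction,
\[
\gamma_j\le4\rho\,(4k)^{2^{-j}}.
\]
For $j\ge\log_2\log_2(4k)$ this is at most $8\rho$. Since $L^2\delta=Cs\ell^{13}/k$, the theorem follows.\qed

\end{document}
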